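# WHICH CONSTRAINTS LET HEBBIAN LEARNING SETTLE?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear Hebbian learning is usually stabilized by a decay that conserves each cell's total synaptic strength. Miller and MacKay analyzed subtractive and multiplicative decay on one cell, and observed that layers of cells seemed to behave similarly. We classify all smooth, positive, nondecreasing decay laws by their dynamics near uniform weights. On one cell, the laws $a+bw^\mu$ and $a+b\log w$ have a Lyapunov function there. Every other law is *universal*: for a suitable mean weight and input covariance, the weights reproduce any prescribed smooth flow on a compact manifold, to any accuracy, on an attracting invariant manifold. With two symmetrically coupled cells, each with its own inputs, every law except the subtractive one is universal. For multiplicative decay this holds even when the coupling is excitatory and all correlations are positive. The prescribed motion, periodic or chaotic, can then capture all but an arbitrarily small fraction of initial conditions, and can repeatedly transfer nearly all synaptic strength between synapses. The covariances are specially constructed, but they form open sets.

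---

Correlation-based models of development are used to predict a final pattern of synaptic weights. Hebbian growth alone is unstable, so these models include a constraint. The most common one, due to von der Malsburg [14], conserves the total strength received by each cell.

Miller and MacKay [15] showed that the method of enforcing this constraint decides the outcome. On one cell, multiplicative decay leads to the principal eigenvector of the input correlations, as Oja [17] had found for a constraint on squared weights. Subtractive decay leads to saturation, as in Linsker's simulations [12]. Miller and MacKay left two problems open. The first was the behavior of a layer of coupled cells. Simulations suggested that the single-cell results carry over, and they supplied a formalism for further study. The second was to sort the possible competitive mechanisms into classes with distinct dynamics.

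Both problems turn on whether there is a final pattern at all. Wiskott and Sejnowski [23] analyzed which combinations of growth and normalization derive from a common objective function. Linear growth with multiplicative conservation of total strength is not one of their consistent combinations. This does not decide the matter, since that combination converges on a single cell. Goodhill and Barrow [9] compared the two normalizations in competitive learning. Perron–Frobenius theory has been extended to vectors normalized block by block [8], but for maps homogeneous in each block separately, which the Hebbian operator of a layer is not. Chaotic learning has been found in simulations when some synapses have plasticity of reversed sign [16].

Here we show that the constraint alone can prevent convergence, with linear neurons, stationary inputs and a symmetric growth operator. We determine exactly which decay laws can do so near uniform weights. Each law that can is also able to approximate any dynamics whatever.

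The reason is that a constraint is a feedback loop. It measures the total growth on a cell and returns it as decay, distributed according to the decay law. Subtractive decay returns the signal along the direction in which it was measured, so the dynamics remain a gradient flow. Multiplicative decay on one cell only rescales the weights. With two cells, however, the *difference* between the two decay rates is not a rescaling. One scalar signal of this kind turns out to be enough to generate any flow.

Realization of arbitrary dynamics within a restricted class of equations goes back to Smale [20], and was developed for dissipative systems by Poláčik [18] and Vakulenko [22]. Maass, Joshi and Sontag [13] showed that filters with a freely chosen nonlinear feedback are universal. In our problem the feedback is dictated by a conservation law, and only a covariance matrix can be chosen.

## 1 A Simple Example of Failure to Settle

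Take two cells with two inputs each, and write the weights as $\mathbf w=(1+u,\,1-u,\,1+v,\,1-v)^T$. Let the unconstrained equation be $\dot{\mathbf w}=\mathbf L\mathbf w$, with

$$\mathbf L=\begin{pmatrix}184&34&-21&-1\\34&216&-41&-21\\-21&-41&216&8\\-1&-21&8&184\end{pmatrix}.$$

This arises from a lateral interaction of $-\tfrac12$ and a covariance matrix with positive entries. If the lateral interaction is removed, each cell converges under multiplicative constraints to its principal eigenvector. With the interaction present, multiplicative constraints give

$$\dot u=4-26u+16u^2+10\cdot 2uv,\qquad \dot v=-(4-26v+16v^2+10\cdot 2uv).$$

The point $u=v=\frac12$ is fixed, with eigenvalues $\pm10i$, so nearby trajectories cross the line $u=v$ twice. Exchanging $u$ and $v$ reverses time, so these trajectories are closed. The weights oscillate forever.

This example relies on inhibition, unequal variances and an exact symmetry. We will see that none of these is needed.

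## 2 General Decay Laws for a Single Output Cell

### 2.1 Formulation

Synapse $i$ connects input $\alpha_i$ to output cell $x_i$. The growth operator is
$$L_{ii'}=I(x_i,x_{i'})\,C(\alpha_i,\alpha_{i'}),$$
where $\mathbf C$ is the input covariance and $I$ is a symmetric lateral interaction with $I(x,x)=1$. For one cell, $\mathbf L=\mathbf C$. Let $\mathbf n=(1,\dots,1)^T$, and let $\mathbf n_x$ be the indicator vector of the synapses on cell $x$.

A *decay law* is a smooth, positive, nondecreasing function $s$ on $(w_{\min},w_{\max})$, where $0\le w_{\min}<w_{\max}\le\infty$. Write $s(\mathbf w)$ for the vector with entries $s(w_i)$. The constrained dynamics are

$$\dot w_i=(\mathbf L\mathbf w)_i-\gamma_{x_i}\,s(w_i),\qquad \gamma_x=\frac{\mathbf n_x\cdot\mathbf L\mathbf w}{\mathbf n_x\cdot s(\mathbf w)}. \tag{1}$$

Each total $\mathbf n_x\cdot\mathbf w$ is conserved. In the terminology of [15], constant $s$ gives S1 and $s(w)=w$ gives M1. We consider only motion inside the hypercube of allowed weights, so the rule applied at its boundary plays no part.

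For a given arrangement of output cells we distinguish two kinds of behavior.

**Definition 1** *A decay law is* tame *at $\bar w$ if some interval around $\bar w$ has the following property. For any number of synapses and any symmetric $\mathbf C$, every trajectory whose weights remain in the interval approaches the set of fixed points.*

Let $X$ be a smooth vector field on a compact Riemannian manifold $\mathcal M$ without boundary, and let $k\ge1$ and $\delta>0$. A system *realizes* $X$ to accuracy $(k,\delta)$ if $\mathcal M$ has a $C^{k+1}$ embedding in the state space such that:

- the image is invariant and normally attracting (Appendix A.1); and
- the vector field induced on $\mathcal M$ is at $C^k$ distance less than $\delta$ from $X$.

This property survives all sufficiently small perturbations of the system.

**Definition 2** *A decay law is* universal *at $\bar w$ if, for every $\mathcal M$, $X$, $k$ and $\delta$, there are a number of synapses and a positive definite $\mathbf C$ for which Eq. 1 realizes $X$ to accuracy $(k,\delta)$. The state space is the constraint surface on which each cell has mean weight $\bar w$. All weights on the invariant manifold must lie within $\delta$ of $\bar w$.*

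Taking $X$ to be rotation of a circle gives a stable limit cycle, so a universal law is not tame. Taking the geodesic flow of a compact hyperbolic surface gives a chaotic attractor, since that flow is structurally stable [1].

### 2.2 Classification of decay laws

Call $s$ a *power law* if $s(w)=a+bw^\mu$ or $s(w)=a+b\log w$. We assign $\mu=0$ to the logarithm.

**Conclusion 1** *On a single cell, a power law is tame at every weight. Any other decay law is universal at every weight in some interval.*

This follows from two theorems, proved in Appendix A.

**Theorem 1** *Consider one cell, a symmetric $\mathbf C$ and a power law $s$. There is a function $\mathcal E$ with $\dot{\mathcal E}>0$ at every non-fixed point where the three angles between $\mathbf n$, $\mathbf w$ and $s(\mathbf w)$ sum to less than $\pi$. For $\mu\ne-1$,*

$$\mathcal E=\frac{\mathbf w\cdot\mathbf C\mathbf w}{[\mathbf w\cdot s(\mathbf w)]^{2/(1+\mu)}}.$$

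*The angle condition holds whenever all weights are sufficiently close to a given $\bar w$, so $s$ is tame at every $\bar w$. If $s$ is affine, the condition holds throughout the interior of the hypercube.*

For S1, $\mathcal E$ is the usual quadratic objective. For M1 it is the Rayleigh quotient. The two quantities maximized in [15] thus belong to one family. The next theorem shows that the family cannot be enlarged.

**Theorem 2** *Let $\omega(w)=ws''(w)/s'(w)$. If $s'(\bar w)>0$ and $\omega'(\bar w)\neq0$, then $s$ is universal at $\bar w$ on a single cell. If also $\bar ws'(\bar w)<s(\bar w)$, all entries of $\mathbf C$ can be taken positive.*

To obtain Conclusion 1, note that the hypothesis of Theorem 2 defines an open set of weights. Suppose this set is empty and $s$ is not constant. On a component of $\{s'>0\}$ the function $\omega$ is then constant, so $s'$ is a positive multiple of a power of $w$. Such a function cannot tend to zero at an interior point of $(w_{\min},w_{\max})$. The component is therefore the whole interval, and $s$ is a power law.

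## 3 Decay Laws Given Coupled Output Cells

### 3.1 Only subtractive decay remains tame

Under S1, in any layer, $\dot{\mathbf w}$ is the orthogonal projection of $\mathbf L\mathbf w$ onto the constraint surface. As is well known [15, 23], this gives $\frac{d}{dt}\frac12\mathbf w\cdot\mathbf L\mathbf w=|\dot{\mathbf w}|^2$. So S1 is tame.

By a *pair of cells with coupling $\kappa$* we mean two output cells with $I(1,2)=\kappa$, receiving disjoint and equally large sets of inputs. The two sets may be correlated with each other.

**Theorem 3** *Fix any $\kappa\ne0$. For a pair of cells with coupling $\kappa$, a decay law is universal at every $\bar w$ with $s'(\bar w)>0$. If also $\bar ws'(\bar w)<s(\bar w)$, all entries of $\mathbf C$ can be taken positive.*

**Conclusion 2** *For a coupled pair of cells, subtractive decay is tame at every weight. Any other decay law is universal at every weight in some interval.*

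### 3.2 Multiplicative constraints with positive correlations

The case most favorable to convergence would seem to be M1 with positive correlations and excitatory coupling. All entries of $\mathbf L$ are then positive. The weights stay positive and bounded without any limits being imposed, and a single cell converges to a unique graded receptive field. Theorem 3 does not cover this case, because $ws'=s$ for M1. It also produces only small motions, and gives no information on how many initial conditions reach them. Our strongest result removes all three restrictions.

Define the *overlap* of two weight vectors on the same constraint surface as $\sum_i\min(w_i,w_i')/\sum_iw_i$.

**Theorem 4** *Let $\kappa>0$, and let $\mathcal M$, $X$, $k$ and $\delta$ be given. Consider a pair of cells with coupling $\kappa$ under M1, with equal total strengths and with $(w_{\min},w_{\max})=(0,\infty)$. For a suitable number of inputs there is a positive definite $\mathbf C$, with equal variances and all entries positive, such that:*

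1. *The dynamics realize $X$ to accuracy $(k,\delta)$.*
2. *The invariant manifold attracts a neighborhood of the uniform weight vector. It also attracts more than a fraction $1-\delta$, by volume, of the positive weight vectors on the constraint surface.*
3. *Points of $\mathcal M$ at distance at least $\delta$ correspond to weight vectors with overlap less than $\delta$.*

**Conclusion 3** *Under multiplicative constraints, two mutually excitatory cells with positively correlated inputs need not have a final pattern of weights. For an open set of covariances, most initial conditions lead to unending chaotic replacement of the synapses that carry nearly all the strength.*

### 3.3 When the single-cell outcome carries over

Theorem 4 requires that the cells differ in their inputs.

**Theorem 5** *Suppose that every cell of a layer receives one synapse from every input, that $I\ge0$, and that $\mathbf C$ has positive entries. Under M1 with $(w_{\min},w_{\max})=(0,\infty)$, every receptive field converges to a multiple of the principal eigenvector of $\mathbf C$.*

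## 4 Which Mechanisms Are Affected?

*Mixed decay.* The phosphorylation model considered in [15] yields a mixture of subtractive and multiplicative decay. Every mixture $s=a+bw$ with $a,b>0$ is tame on one cell. On a coupled pair it is universal with positive correlations, however small $b$ is.

*Saturating decay.* Removal of receptors by a saturable process suggests $s=w/(1+w)$. Here $\omega=-2w/(1+w)$ and $ws'<s$. By Theorem 2, a single cell with positively correlated inputs is already universal.

*Separate pools on one cell.* A pair with $\kappa=1$ has the same equations as one linear neuron whose synapses draw on two separately conserved pools. Separate pools have been proposed for excitatory and inhibitory synapses [5]. Theorem 4 applies to two excitatory pools, such as two dendritic compartments.

*Constraints on input cells.* Exchanging the roles of $I$ and $C$ turns Theorems 3 and 4 into statements about two correlated input cells, each conserving the strength it projects. The constructed matrix is then the lateral interaction.

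## 5 Discussion

Near uniform weights, decay laws that conserve total strength fall into three classes.

| Decay law | One cell | Coupled pair |
|---|---|---|
| Constant (S1) | tame | tame |
| Nonconstant power law (including M1) | tame | universal |
| Any other | universal | universal |

The difference between subtractive and multiplicative constraints is therefore greater in a layer than on one cell. On one cell they select different final states. In a layer, multiplicative constraints need not select a state at all. Because stable cycles occur, no choice of coordinates or metric can supply an objective function for M1 in general layers.

The results also give a deterministic way for receptive fields to keep changing under stationary input. Such drift has been modeled as a consequence of noisy learning [19]. Theorem 4 shows that conservation of synaptic strength can in principle suffice.

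These theorems concern what a rule guarantees. The constructions may use very many inputs, and we make no claim that natural covariances resemble them. In particular, we have not decided whether M1 converges for translation-invariant arbors and correlations. Nor have we treated non-affine power laws on one cell when the weights are spread so widely that the angle condition fails. Any convergence proof for a layer with non-subtractive decay must, however, use special properties of the connectivity or the inputs, as Theorem 5 does.

## A Proofs of Mathematical Results

### A.1 Persistence of invariant manifolds

Fix $\mathcal M$, $X$, $k$ and $\delta$. Choose $\Lambda>0$ so that the flow of every vector field within $\delta$ of $X$ has derivative bounded by $e^{\Lambda|t|/(k+1)}$. Say that a family of linear equations has *rate above $\Lambda$* if its propagators are uniformly $O(e^{-\Lambda't})$ for some $\Lambda'>\Lambda$.

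By *normally attracting* we mean that the linearized flow, taken modulo the tangent spaces of the manifold, has rate above $\Lambda$. This implies $(k+1)$-normal hyperbolicity with no unstable directions. A block triangular equation with bounded coefficients has rate above $\Lambda$ if its diagonal blocks do.

We use two standard results.

**(P1) Regular perturbation** [6; 10, Theorem 4.1]. If a system realizes $X$, so does every sufficiently $C^{k+1}$-close system, with a $C^{k+1}$-close embedding. Any given compact subset of the basin of attraction remains in the basin. Closeness is needed only on a sufficiently large compact set.

**(P2) Singular perturbation** [7]. Consider
$$\dot{\mathbf u}=F(\mathbf u,\mathbf p,\eta),\qquad \eta^q\dot{\mathbf p}=\mathbf A\mathbf p+F_1(\mathbf u)+\eta F_2(\mathbf u,\mathbf p,\eta),$$
where $q$ is a positive integer, the functions are smooth, and the eigenvalues of $\mathbf A$ have negative real parts. Over any ball of $\mathbf u$, for small $\eta>0$, there is a slow manifold with normal rate of order $\eta^{-q}$. It tends in $C^{k+1}$ to the graph $\mathbf p=-\mathbf A^{-1}F_1(\mathbf u)$. The trajectory from a fixed $(\mathbf u_0,\mathbf p_0)$ exponentially tracks a slow trajectory whose starting value of $\mathbf u$ tends to $\mathbf u_0$.

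Together with (P1), this shows that if the reduced system on the graph realizes $X$, with $\mathbf u_0$ in the basin, then the full system does so for small $\eta$, with $(\mathbf u_0,\mathbf p_0)$ in the basin.

We also use an elementary observation.

**(P3) Lifting.** Consider $\dot{\mathbf z}=F(\mathbf z,y)$ with $y=h(\mathbf z)$. Suppose that $F(\cdot,y)$ is tangent to a submanifold $\mathcal S$ for every $y$, and that the system restricted to $\mathcal S$ realizes $X$. Suppose also that along the realizing manifold, the linearization with $y(t)$ treated as a given input has rate above $\Lambda$. Then the full system realizes $X$.

Indeed, the variation of $y$ contributes only a multiple of $\partial_yF$, which is tangent to $\mathcal S$. So the two linearizations agree modulo $T\mathcal S$. The normal equation is then block triangular, and both blocks have rate above $\Lambda$.

### A.2 One feedback signal suffices

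**Lemma 1** *There are numbers $\lambda_1,\dots,\lambda_J>\Lambda$ and a polynomial $P$ such that $X$ is realized by*
$$\dot x_j=-\lambda_jx_j+y,\qquad y=P(\mathbf x). \tag{2}$$

*Proof.* Let $J=2\dim\mathcal M+1$. Takens [21, Theorem 3] showed that for a generic pair $(X,\phi)$, with $\phi$ a real function, $\Phi=(\phi,X\phi,\dots,X^{J-1}\phi)$ embeds $\mathcal M$ in $\mathbb R^J$. After an arbitrarily small change in $X$ we may assume this, with $X$ and $\phi$ smooth.

Choose a smooth $F$ with $F\circ\Phi=X^J\phi$. Let $\mathbf A$ be the shift matrix, $(\mathbf A\boldsymbol\zeta)_j=\zeta_{j+1}$ with $\zeta_{J+1}=0$, and let $\mathbf b$ be the last basis vector. Then
$$\dot{\boldsymbol\zeta}=\mathbf A\boldsymbol\zeta+\mathbf bF(\boldsymbol\zeta)$$
leaves $\Phi(\mathcal M)$ invariant and induces $X$ on it. We make this manifold attracting by the weighted Gramian method of control theory (see [11]).

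Let $p_t$ be the trajectory through $p$, let $\Psi_t$ be the linearized flow on the normal quotient spaces, and let $b(p)$ be the class of $\mathbf b$ at $p$. Put $b_t=\Psi_t^{-1}b(p_t)$ and
$$W(p)=\int_0^\infty e^{-2\beta t}\,b_tb_t^T\,dt .$$
For large $\beta>\Lambda$ the integral converges uniformly, so $W$ is continuous.

It is also positive definite. Suppose a covector $\psi_0$ annihilates every $b_t$. Regarded as a covector on $\mathbb R^J$, $\psi=\psi_0\Psi_t^{-1}$ satisfies $\dot\psi=-\psi(\mathbf A+\mathbf b\,DF)$ and $\psi\mathbf b\equiv0$. Hence $\dot\psi=-\psi\mathbf A$. Differentiation gives $\psi\mathbf A^j\mathbf b=0$ for all $j$, so $\psi=0$.

Add to $F$ a function that vanishes on the manifold and has normal derivative $K(p)$. Consider first the choice $K=-\frac12b^TW^{-1}$. A normal perturbation $\Psi_tz$ then obeys
$$\dot z=-\tfrac12b_tb_t^TW_t^{-1}z,\qquad W_t=\Psi_t^{-1}W(p_t)\Psi_t^{-T}=\int_t^\infty e^{-2\beta(\tau-t)}b_\tau b_\tau^T\,d\tau .$$
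Since $\dot W_t=2\beta W_t-b_tb_t^T$, we have
$$\tfrac d{dt}(z^TW_t^{-1}z)=-2\beta\,z^TW_t^{-1}z.$$
This quadratic form is uniformly comparable to $|\Psi_tz|^2$, so the normal rate is $\beta$. A close smooth approximation to $K$ keeps the rate above $\Lambda$. It is the normal derivative of a smooth function vanishing on the manifold, constructed in a tubular neighborhood.

Finally choose distinct $\lambda_j>\Lambda$, and a row vector $\boldsymbol\ell$ such that the companion matrix $\mathbf A-\mathbf b\boldsymbol\ell$ has eigenvalues $-\lambda_j$. The vector $\mathbf b$ is cyclic for this matrix, so it has coordinates $(1,\dots,1)$ in a suitably scaled eigenbasis. In that basis the system has the form of Eq. 2, with $y=F+\boldsymbol\ell\boldsymbol\zeta$. Approximate this function by a polynomial and apply (P1). •

**Lemma 2** *For some $D$ there are vectors $\mathbf f,\mathbf g\in\mathbb R^D$ and symmetric matrices $\mathbf S,\mathbf B$ such that $X$ is realized by*
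$$\dot{\mathbf u}=\mathbf f+\mathbf S\mathbf u+(\mathbf g\cdot\mathbf u)\,\mathbf B\mathbf u. \tag{3}$$

*Proof.* Write $P=\sum_\nu P_\nu\mathbf x^\nu$. Following Carleman [4], introduce a variable $z_\nu$ for each multi-index with $|\nu|\le\max(1,\deg P)$. Define $(\mathbf R\mathbf z)_\nu=\sum_j\nu_jz_{\nu-1_j}$, where $1_j$ is the $j$th unit multi-index. Let $\mathbf S$ be diagonal, with $S_{00}=-\lambda_1$ and $S_{\nu\nu}=-\sum_j\nu_j\lambda_j$ for $\nu\ne0$. Let $f_0=\lambda_1$, with all other entries of $\mathbf f$ zero.

For any input $y$, the equation $\dot{\mathbf z}=\mathbf f+\mathbf S\mathbf z+y\mathbf R\mathbf z$ preserves the manifold $z_\nu=\mathbf x^\nu$. With $y=\sum P_\nu z_\nu$ it reduces there to Eq. 2. The matrix $\mathbf S+y\mathbf R$ is triangular with diagonal entries below $-\Lambda$. By (P3) this system realizes $X$.

By (P1) we may add the term $\epsilon^2y\mathbf R^T\mathbf z$ for small $\epsilon>0$. The substitution $u_\nu=\epsilon^{|\nu|}z_\nu$ then gives Eq. 3, with $\mathbf B=\mathbf R+\mathbf R^T$ and $g_\nu=\epsilon^{1-|\nu|}P_\nu$. •

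### A.3 Proofs of Theorems 2 and 3

Take $N=4D+2$ synapses in two *groups*. Each group has $D$ pairs of *active* synapses and one *passive* synapse. Call a vector *even* if it takes equal values on the two members of each pair. Call it *odd* if it takes opposite values on them and vanishes on the passive synapses. Even vectors are orthogonal to odd ones. We write $\circ$ for the entrywise product.

Let $\mathbf w^*$ be constant on each group. Write $\mathbf s,\mathbf s',\mathbf s''$ for $s$ and its derivatives evaluated at $\mathbf w^*$, and put $\mathbf r=\mathbf s-\mathbf s'\circ\mathbf w^*$. Either both groups lie on one cell or each forms a cell. Let $T$ be the space orthogonal to all the $\mathbf n_x$, and let $\boldsymbol\Pi$ be the projection onto $T$ along the vectors $\mathbf n_x\circ\mathbf s$. Given an $N\times D$ matrix $\mathbf E$ with orthonormal odd columns, put $T'=T\cap\ker\mathbf E^T$.

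**Lemma 3** *Suppose there are such an $\mathbf E$, a symmetric $\mathbf M$, even vectors $\mathbf e,\mathbf v$, an even $\mathbf d\in T$, and a vector $\boldsymbol\alpha$ constant on each cell, with these properties.*

*(a) $\mathbf M\mathbf E=0$ and $\mathbf M\mathbf w^*=\mathbf r$. The eigenvalues of $\boldsymbol\Pi\mathbf M$ on $T'$ have negative real parts.*

*(b) $\mathbf e\cdot\mathbf w^*=0$ and $\mathbf M\mathbf d+\mathbf e=\boldsymbol\alpha\circ\mathbf s$.*

*(c) $\mathbf v$ vanishes on the active synapses and is orthogonal to each $\mathbf n_x\circ\mathbf s$. The vector $\mathbf e-\mathbf M\mathbf v$ is orthogonal to $T$.*

*(d) The vector $\boldsymbol\beta=\boldsymbol\alpha\circ\mathbf s'+\mathbf s''\circ\mathbf d$ satisfies $\mathbf E^T\mathrm{diag}(\boldsymbol\beta)\mathbf E=-\mathbf B$.*

*Then Eq. 1 realizes $X$ arbitrarily near $\mathbf w^*$, with a growth operator that is a positive multiple of a symmetric matrix arbitrarily near $\mathbf L_0=\mathbf M+\mathrm{diag}(\mathbf s')$.*

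*Proof.* Write $\hat{\mathbf u}=\mathbf E\mathbf u$, and similarly $\hat{\mathbf f}$ and $\hat{\mathbf g}$. Define
$$\mathbf L=\mathbf L_0+\eta(\mathbf e\hat{\mathbf g}^T+\hat{\mathbf g}\mathbf e^T)-\eta^2(\mathbf e\cdot\mathbf d)\,\hat{\mathbf g}\hat{\mathbf g}^T+\eta^3\mathbf E\mathbf S\mathbf E^T+\eta^5\,\frac{\hat{\mathbf f}\mathbf n^T+\mathbf n\hat{\mathbf f}^T}{\mathbf n\cdot\mathbf w^*}.$$
Since $\mathbf d\in T'$, we can use coordinates $\mathbf u\in\mathbb R^D$ and $\mathbf p\in T'$ on the constraint surface, defined by
$$\mathbf w=\mathbf w^*+\eta^2\hat{\mathbf u}+\eta^3y\,\mathbf d+\eta^4\mathbf p,\qquad y=\mathbf g\cdot\mathbf u .$$
Below, $O(\eta^j)$ means $\eta^j$ times a smooth function of $(\mathbf u,\mathbf p,\eta)$. Using $\mathbf L_0\mathbf w^*=\mathbf s$, $\mathbf e\cdot\mathbf w^*=0$ and parity, we find
$$\begin{aligned}
\mathbf L_0\mathbf w-s(\mathbf w)&=\eta^3y\,\mathbf M\mathbf d+\eta^4\mathbf h-\eta^5y\,\mathbf s''\circ\mathbf d\circ\hat{\mathbf u}+O(\eta^6),\\
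(\mathbf L-\mathbf L_0)\mathbf w&=\eta^3y\,\mathbf e+\eta^5\mathbf E[\mathbf f+\mathbf S\mathbf u+(\mathbf e\cdot\mathbf p)\mathbf g]+O(\eta^6),\\
\eta^3y\,\boldsymbol\alpha\circ s(\mathbf w)&=\eta^3y\,\boldsymbol\alpha\circ\mathbf s+\eta^5y\,\boldsymbol\alpha\circ\mathbf s'\circ\hat{\mathbf u}+O(\eta^6),
\end{aligned}$$
where $\mathbf h=\mathbf M\mathbf p-\frac12\mathbf s''\circ\hat{\mathbf u}\circ\hat{\mathbf u}$. In the second line, the two terms $\pm\eta^4y(\mathbf e\cdot\mathbf d)\hat{\mathbf g}$ have cancelled.

Equation 1 applies to $\mathbf L\mathbf w$ the projection onto $T$ along the vectors $\mathbf n_x\circ s(\mathbf w)$. This projection equals $\boldsymbol\Pi+O(\eta^2)$, and it annihilates $s(\mathbf w)$ and $\boldsymbol\alpha\circ s(\mathbf w)$. So we may apply it to the sum of the first two lines minus the third. By (b) the $\eta^3$ terms cancel, leaving
$$\dot{\mathbf w}=\eta^4\boldsymbol\Pi\mathbf h+\eta^5\boldsymbol\Pi\{\mathbf E[\mathbf f+\mathbf S\mathbf u+(\mathbf e\cdot\mathbf p)\mathbf g]-y\,\boldsymbol\beta\circ\hat{\mathbf u}\}+O(\eta^6).$$
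Parity and (a) give $\mathbf E^T\boldsymbol\Pi=\mathbf E^T$ and $\mathbf E^T\mathbf h=0$. Now multiply $\mathbf L$ by $\eta^{-3}$, which multiplies Eq. 1 by the same factor. Taking components along the range of $\mathbf E$ and along $T'$, and using (d), we obtain
$$\dot{\mathbf u}=\mathbf f+\mathbf S\mathbf u+y\mathbf B\mathbf u+(\mathbf e\cdot\mathbf p)\mathbf g+O(\eta),\qquad \eta^3\dot{\mathbf p}=\boldsymbol\Pi\mathbf h+O(\eta).$$

By (a), this has the form required in (P2). On the limiting slow manifold, $\mathbf h$ is a combination of the vectors $\mathbf n_x\circ\mathbf s$. By (c),
$$0=\mathbf v\cdot\mathbf h=\mathbf v\cdot\mathbf M\mathbf p=\mathbf e\cdot\mathbf p$$
there. The reduced system is therefore Eq. 3. •

Condition (d) can be met whenever $\boldsymbol\beta$ takes values $\beta_1,\beta_2$ of opposite sign on the active synapses of the two groups, independently of $\mathbf E$. To see this, rotate $\mathbf u$ so that $\mathbf B$ is diagonal. Replacing $(\mathbf g,\mathbf B)$ by $(\mathbf g/\theta,\theta\mathbf B)$ leaves Eq. 3 unchanged, so we may assume that each $-B_{ll}$ lies between $\beta_1$ and $\beta_2$. Let $\mathbf o_{1l},\mathbf o_{2l}$ be odd unit vectors supported on the $l$th pair of each group. Take column $l$ of $\mathbf E$ to be $\cos\varphi_l\,\mathbf o_{1l}+\sin\varphi_l\,\mathbf o_{2l}$, where
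$$\beta_1\cos^2\varphi_l+\beta_2\sin^2\varphi_l=-B_{ll}.$$

All limits in the next two proofs are uniform in $\mathbf E$, so $\mathbf E$ can be chosen after the other parameters of $\mathbf L_0$. Put $c=s(\bar w)/\bar w-s'(\bar w)$.

*Proof of Theorem 3.* Let each group be a cell. Put $\mathbf w^*=\bar w\mathbf n$ and $\mathbf t=\mathbf n_1-\mathbf n_2$. Let $\mathbf Q$ be the orthogonal projection onto the span of $\mathbf n_1$ and $\mathbf n_2$. For $\rho>0$ set
$$\mathbf M=-\rho(\mathbf 1-\mathbf E\mathbf E^T)+(c+\rho)\mathbf Q-\rho\,\mathrm{sgn}(\kappa)\,\mathbf t\mathbf t^T .$$
Then $\mathbf M\mathbf E=0$, $\mathbf M\mathbf w^*=c\,\mathbf w^*=\mathbf r$, and $\mathbf M=-\rho\mathbf 1$ on $T'$. This gives (a).

Conditions (b) and (c) hold with $\mathbf d=\mathbf v=0$, $\boldsymbol\alpha=\mathbf t$ and $\mathbf e=s(\bar w)\mathbf t$. Since $\boldsymbol\beta=s'(\bar w)\mathbf t$, condition (d) can be met.

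The covariance is obtained by dividing the between-cell blocks of the growth operator by $\kappa$. For $\mathbf L_0$, the result tends to $s'(\bar w)\mathbf 1+c\mathbf Q$ as $\rho\to0$. This limit has eigenvalues $s'(\bar w)$ and $s(\bar w)/\bar w$, so the covariance is positive definite for small $\rho$. Its between-cell entries are positive, because the off-diagonal entries of the projection $\mathbf E\mathbf E^T$ have modulus less than 1. If $c>0$, its within-cell entries are also positive for small $\rho$. These are open conditions, so Lemma 3 completes the proof. •

*Proof of Theorem 2.* Put both groups on one cell. Give them weights $w_1<w_2$ with mean $\bar w$, so close together that $s'>0$ and $\omega$ is strictly monotone on $[w_1,w_2]$. For $\rho>0$ put $\mathbf q=\mathbf r+\rho\mathbf w^*$ and $m=\mathbf n\cdot\mathbf w^*$, and set
$$\mathbf M=-\rho(\mathbf 1-\mathbf E\mathbf E^T)+\frac{\mathbf q\mathbf n^T+\mathbf n\mathbf q^T}{m}-\frac{\mathbf q\cdot\mathbf w^*}{m^2}\,\mathbf n\mathbf n^T .$$
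Then $\mathbf M\mathbf E=0$ and $\mathbf M\mathbf w^*=\mathbf r$. For $\mathbf p\in T'$,
$$\boldsymbol\Pi\mathbf M\mathbf p=-\rho\mathbf p+(\mathbf q\cdot\mathbf p)\,\boldsymbol\Pi\mathbf n/m .$$
As $w_1,w_2\to\bar w$ we have $\boldsymbol\Pi\mathbf n\to0$, which gives (a). In the same limit,
$$\mathbf L_0\to s'(\bar w)\mathbf 1+c\,\mathbf n\mathbf n^T/N+O(\rho).$$
Choose $\rho$ small, and then $w_2-w_1$ small. Then $\mathbf L_0$ is positive definite, and it has positive entries if $c>0$.

Since $s(w_1)\ne s(w_2)$, we can write $\mathbf r=\alpha\mathbf s+\alpha_0\mathbf n$ for scalars $\alpha,\alpha_0$. For the same reason there is a $\mathbf v$, supported on the two passive synapses, with $\mathbf s\cdot\mathbf v=0$ and $\mathbf n\cdot\mathbf v=m$. Put
$$\boldsymbol\alpha=\alpha\mathbf n,\qquad \mathbf d=\mathbf w^*-\mathbf v,\qquad \mathbf e=\mathbf M\mathbf v-\alpha_0\mathbf n .$$
These vectors are even, $\mathbf d\in T$, and (c) holds. Condition (b) follows from
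$$\mathbf e\cdot\mathbf w^*=\mathbf v\cdot\mathbf r-\alpha_0m=0,\qquad \mathbf M\mathbf d+\mathbf e=\mathbf r-\alpha_0\mathbf n=\alpha\mathbf s.$$

The derivative of $s-ws'$ is $-\omega s'$. By Cauchy's mean value theorem, $\alpha=-\omega(w_0)$ for some $w_0\in(w_1,w_2)$. On the active synapses of group $j$,
$$\beta_j=\alpha s'(w_j)+w_js''(w_j)=s'(w_j)\,[\omega(w_j)-\omega(w_0)].$$
These two numbers have opposite signs, so (d) can be met and Lemma 3 applies. •

### A.4 Proof of Theorem 4

M1 is invariant under a common rescaling of all weights, so we take the mean weight to be 1.

*Step 1: bounded variables.* Translate Eq. 2 so that its invariant manifold contains the origin. It becomes $\dot x_j=-\lambda_jx_j+c_j+y$ for some constants $c_j$. By (P1) we may multiply $c_j+y$ by $1-\epsilon^2x_j^2$ for small $\epsilon$. Put $m_j=\epsilon x_j$, and absorb a factor $\epsilon$ into $c_j$ and $y$. With a new polynomial $P$, the system
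$$\dot m_j=-\lambda_jm_j+\theta_j(1-m_j^2),\qquad \theta_j=c_j+y,\qquad y=P(\mathbf m) \tag{4}$$
realizes $X$, with $\mathbf m=0$ in the basin. On the manifold, $m_j$ and $\theta_j$ are $O(\epsilon)$. We may therefore assume that $|m_j|<1$ and $\lambda_j+2\theta_jm_j>\Lambda$ there.

*Step 2: product profiles.* Make $R\ge\max(1,\deg P)$ copies of each index $j$. Label the copies $l=1,\dots,JR$, each inheriting the $\lambda$, $c$, $\theta$ and $m$ of its original. Let $\sigma$ range over $\{\pm1\}^{JR}$, and write $\langle\cdot\rangle$ for the uniform average. Define
$$a_{\mathbf m}(\sigma)=\prod_l(1+m_l\sigma_l).$$
For any set $A$ of copies, $\langle a_{\mathbf m}\prod_{l\in A}\sigma_l\rangle=\prod_{l\in A}m_l$. Hence some function $g(\sigma)$ satisfies $\langle ga_{\mathbf m}\rangle=P(\mathbf m)$.

Let $G_la(\sigma)=\frac12\lambda_l[a(\sigma^l)-a(\sigma)]$, where $\sigma^l$ is $\sigma$ with entry $l$ reversed. Put $G=\sum G_l$, $V=\sum\sigma_l$ and $W=\sum c_l\sigma_l$. The matrix $G$ is symmetric, with nonnegative off-diagonal entries. On the surface $\langle a\rangle=1$ consider
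$$\dot a=Ga+(W+yV)a-\langle(W+yV)a\rangle\,a,\qquad y=\langle ga\rangle. \tag{5}$$
For given $y$ this is a mutation–selection equation with additive fitness, whose factorization is well known (see [2]).

At $a=a_{\mathbf m}$, the operator acting on $a$ is $\sum_lA_l$, where $A_l=G_l+\theta_l(\sigma_l-m_l)$. We have
$$A_l(1+m_l\sigma_l)=[-\lambda_lm_l+\theta_l(1-m_l^2)]\,\sigma_l,$$
$$A_l\sigma_l=\theta_l(1+m_l\sigma_l)-(\lambda_l+2\theta_lm_l)\,\sigma_l .$$
By the first identity, the profiles $a_{\mathbf m}$ form an invariant manifold for every input $y$. Equation 5 reduces on it to Eq. 4.

Expand a perturbation of zero mean in the moving basis
$$\prod_{l\in A}\sigma_l\prod_{l\notin A}(1+m_l\sigma_l),\qquad A\ne\emptyset.$$
With $y(t)$ given, the two identities show that its coefficients obey
$$\dot\xi_A=-\sum_{l\in A}(\lambda_l+2\theta_lm_l)\,\xi_A+\sum_{l\notin A}\theta_l\,\xi_{A\cup\{l\}} .$$
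(The variation of the normalizing term is a multiple of $a_{\mathbf m}$, and cancels the component with $A=\emptyset$.) This system is triangular, with rate above $\Lambda$. By (P3), Eq. 5 realizes $X$, with $a\equiv1$ in the basin.

The profiles on the manifold are positive, and
$$\langle\min(a_{\mathbf m},a_{\mathbf m'})\rangle\le\langle\sqrt{a_{\mathbf m}a_{\mathbf m'}}\rangle=\chi(\mathbf m,\mathbf m')^R .$$
Here $\chi$ is continuous and independent of $R$. By the Cauchy–Schwarz inequality, $\chi<1$ for $\mathbf m\ne\mathbf m'$. By compactness we can fix $R$ so that the bound is below $\delta$ for all pairs at distance at least $\delta$ in $\mathcal M$. Positivity and this strict bound survive all the small perturbations that follow. By (P1) we may also assume that $g$ takes rational values.

*Step 3: two cells.* Define
$$h=V+g-2\langle g\rangle,\qquad H=-g-h,\qquad U=W+hg,$$
and note that $\langle H\rangle=0$. Label the cells $\pm$, and let $\eta>0$ be small and rational. For each $\sigma$, place on cell $\pm$ a population $i=(\pm,\sigma)$ containing a fraction
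$$\nu_i=2^{-JR}\,[1\pm\eta H(\sigma)]/2$$
of all synapses. Each cell then has half the synapses.

For now, let the members of a population share a single weight $w_\pm(\sigma)$. Define $a(\sigma)$ and $z(\sigma)$ by
$$(1\pm\eta H)\,w_\pm=a\pm\eta z .$$
The constraints become $\langle a\rangle=1$ and $\langle z\rangle=0$. Uniform weights correspond to $(a,z)=(1,H)$.

Let the unconstrained growth be
$$(\mathbf L\mathbf w)_\pm=\eta^{-2}a+Ga+(U\pm h/\eta)\,w_\pm .$$
This equals $\sum_{i'}\ell_{ii'}\nu_{i'}w_{i'}$, with
$$\ell_{ii'}=2^{JR}\,(\eta^{-2}\delta_{\sigma\sigma'}+G_{\sigma\sigma'})+\delta_{ii'}\,[U(\sigma)\pm h(\sigma)/\eta]/\nu_i .$$
The kernel $\ell$ is symmetric, and it is nonnegative for small $\eta$.

Write the two decay rates as $\gamma_\pm=\eta^{-2}+\gamma\mp y/\eta$, which defines $\gamma$ and $y$. Multiply the M1 equation for $w_\pm$ by $1\pm\eta H$, and take the sum and difference. The result is exactly
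$$\begin{aligned}
\dot a&=Ga+(U-\gamma)a+(h+y)z,\\
\eta^2\dot z&=-z+(y-g)a+\eta^2[H\,Ga+(U-\gamma)z].
\end{aligned}$$
Averaging and using the constraints gives
$$\gamma=\langle Ua+hz\rangle,\qquad y=\langle ga\rangle-\eta^2\langle H\,Ga+Uz\rangle .$$

This system has the form in (P2), with fast matrix $-\mathbf 1$. On the limiting slow manifold, $y=\langle ga\rangle$ and $z=(y-g)a$. Moreover,
$$U+(h+y)(y-g)=W+yV+(y^2-2y\langle g\rangle).$$
The last bracket does not depend on $\sigma$, so it is removed by the normalization. The reduced system is therefore Eq. 5.

By (P2), for small $\eta$ the population system realizes $X$, with uniform weights in the basin. On the manifold, $w_\pm=a+O(\eta)$ and $\gamma_\pm=\eta^{-2}+O(\eta^{-1})$. Fix $\eta$ so small that on the manifold the weights are positive, the overlap bound holds, and $\gamma_\pm>\Lambda$. By (P1) we may then add a small positive constant to every $\ell_{ii'}$.

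*Step 4: individual synapses.* Take $N$ large, with every $N\nu_i$ an integer, and give population $i$ that many synapses. Let the entry of $\mathbf L$ between distinct synapses in populations $i$ and $i'$ be $\ell_{ii'}/N$. Let every diagonal entry be $\Theta$. Under M1, $\Theta$ only adds a constant to both decay rates and does not affect the flow, so we compute with $\Theta=0$.

The population means obey a closed system. It is the system of Step 3, with an extra growth term $-\ell_{ii}w_i/N$. By (P1), for all large $N$ it realizes $X$, and its basin contains a neighborhood $\mathcal U$ of the uniform state that does not depend on $N$.

The deviation $\xi$ of a weight from its population mean obeys
$$\dot\xi=-(\gamma_\pm+\ell_{ii}/N)\,\xi .$$
Near the manifold this has rate above $\Lambda$. So the full system realizes $X$, and it attracts every weight vector whose population means lie in $\mathcal U$. This proves parts 1 and 3, and the first claim of part 2.

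Now draw the weights uniformly from the positive part of the constraint surface, which is a product of two simplices. The share of a cell's strength held by population $i$ has a beta distribution, with mean $2\nu_i$ and variance $O(1/N)$. By Chebyshev's inequality, the population means lie in $\mathcal U$ with probability tending to 1. This completes part 2.

Finally, obtain $\mathbf C$ by dividing the between-cell blocks of $\mathbf L$ by $\kappa$. Its off-diagonal entries are positive and its diagonal entries all equal $\Theta$. For large $\Theta$ it is diagonally dominant, and hence positive definite. •

### A.5 Proofs of Theorems 1 and 5

*Proof of Theorem 1.* Write $\mathbf s=s(\mathbf w)$ and $Z=\mathbf w\cdot\mathbf s>0$. A power law satisfies $ws'=\mu s+\text{constant}$. Since $\mathbf n\cdot\dot{\mathbf w}=0$, it follows that $\dot Z=(1+\mu)\,\mathbf s\cdot\dot{\mathbf w}$.

If $\mu\ne-1$, put $\Psi=(\log Z)/(1+\mu)$. If $\mu=-1$, then $Z$ is conserved, and we put $\Psi=Z^{-1}\sum_i\int^{w_i}s$. In both cases $\dot\Psi=\mathbf s\cdot\dot{\mathbf w}/Z$. Define
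$$\mathcal E=e^{-2\Psi}\,\mathbf w\cdot\mathbf C\mathbf w,\qquad \boldsymbol\xi=\mathbf C\mathbf w-(\mathbf w\cdot\mathbf C\mathbf w/Z)\,\mathbf s .$$
Then $\boldsymbol\xi\cdot\mathbf w=0$ and $\dot{\mathbf w}=\boldsymbol\xi-\frac{\mathbf n\cdot\boldsymbol\xi}{\mathbf n\cdot\mathbf s}\,\mathbf s$. Hence
$$\tfrac12e^{2\Psi}\dot{\mathcal E}=\boldsymbol\xi\cdot\dot{\mathbf w}=|\boldsymbol\xi|^2-\frac{(\mathbf n\cdot\boldsymbol\xi)(\mathbf s\cdot\boldsymbol\xi)}{\mathbf n\cdot\mathbf s}.$$

Let $\theta_1$ and $\theta_2$ be the angles from $\mathbf w$ to $\mathbf n$ and to $\mathbf s$, and let $\theta_3$ be the angle between $\mathbf n$ and $\mathbf s$. All three are less than $\pi/2$. For any vectors $\mathbf a$ and $\mathbf b$,
$$(\mathbf a\cdot\boldsymbol\xi)(\mathbf b\cdot\boldsymbol\xi)\le\tfrac12(|\mathbf a||\mathbf b|+\mathbf a\cdot\mathbf b)\,|\boldsymbol\xi|^2 .$$
Applying this to the components of $\mathbf n$ and $\mathbf s$ orthogonal to $\mathbf w$ gives
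$$\boldsymbol\xi\cdot\dot{\mathbf w}\ \ge\ |\boldsymbol\xi|^2\,\frac{\cos\theta_3+\cos(\theta_1+\theta_2)}{2\cos\theta_3}.$$
The fraction is positive when $\theta_1+\theta_2+\theta_3<\pi$, and $\boldsymbol\xi\ne0$ away from fixed points. This proves the first claim.

As the interval containing the weights shrinks to $\bar w$, all three angles tend to zero, uniformly in the number of synapses. LaSalle's invariance principle then gives tameness. If $s$ is affine, the three vectors are coplanar and lie in the positive orthant. The sum of the angles is then twice the largest, which is less than $\pi$. •

*Proof of Theorem 5.* We use a version of Birkhoff's contraction argument [3]. Let $\mathbf e$ be the positive principal eigenvector of $\mathbf C$, with eigenvalue $\lambda$. The matrix $Q_{\alpha\beta}=C_{\alpha\beta}e_\beta/(\lambda e_\alpha)$ is stochastic, with least entry $q>0$. The ratios $\xi_{x\alpha}=w(x,\alpha)/e_\alpha$ stay positive and obey
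$$\dot{\boldsymbol\xi}_x=\mathbf F_x-\gamma_x\boldsymbol\xi_x,\qquad \mathbf F_x=\lambda\sum_yI(x,y)\,\mathbf Q\boldsymbol\xi_y .$$

Let $R(t)=\max_{x,\alpha,\beta}\xi_{x\alpha}/\xi_{x\beta}$. Any two entries of $\mathbf Q\boldsymbol\xi_y$ have ratio at most $R-q(R-1)$, so the same is true of $\mathbf F_x$. At indices attaining $R$, $\xi_{x\beta}$ is the least entry of $\boldsymbol\xi_x$, so $F_{x\beta}\ge\lambda\xi_{x\beta}$. Hence
$$\frac d{dt}\frac{\xi_{x\alpha}}{\xi_{x\beta}}=\frac{F_{x\alpha}-RF_{x\beta}}{\xi_{x\beta}}\le-q\lambda(R-1).$$
Thus $R\to1$. Since each cell's total strength is conserved, each receptive field converges to a multiple of $\mathbf e$. •
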